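\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\V}{\widetilde{V}}
\newcommand{\G}{\widetilde{G}}
\newcommand{\Q}{\widetilde{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}

\title{The Local Optimality of Value-Gradient Learning for Every $\lambda$, and its Dependence on the Form of the Weight Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study value-gradient learning, VGL($\lambda$), with a greedy policy and a smooth function approximator in deterministic episodic control. Fairbank and Alonso proved that a trajectory on which the value-gradients have been learned is locally extremal, and asked whether a trajectory reached by learning must be locally \emph{optimal}. We prove that it must, for every $\lambda\in[0,1]$ and for generic rewards, learning rates and initial weights, provided the update is \emph{balanced}, meaning that it moves each value-gradient straight towards its own target. Any smooth function approximator can be given a balanced update by adding linear offsets. The proof identifies growing modes of the learning process with null directions of a discounted second variation of the reward.

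The condition is sharp: every fixed unbalanced update on a linear critic converges, on some problem, to a saddle from all initial weights. We also show that balanced updates with suitable rates converge to locally optimal trajectories on a class of nonlinear, non-concave problems, again for every $\lambda$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In reinforcement learning (RL), an agent moves through states $x_t$ by choosing actions $a_t$, and tries to collect as much reward as it can. A common approach trains a \emph{critic} $\V(x,w)$ to predict the reward still to come, and lets the agent act greedily on that prediction. With continuous states the greedy action responds mainly to the slope of the critic, so it is natural to learn the slope directly. This is the idea of Werbos' Dual Heuristic Programming (DHP) \cite{werbos}. Value-gradient learning, VGL($\lambda$) \cite{f08,fa11}, extends DHP with the bootstrapping parameter of TD($\lambda$) \cite{sutton}.

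The main theorem of Fairbank and Alonso \cite[Theorem 1]{fa11} says that if the critic's gradients equal their targets along one greedy trajectory, then that trajectory is locally extremal. This is a first-order statement, so the trajectory could be a saddle or a minimum of the total reward. They obtain local optimality when every action is saturated. In their Remark 2 they leave open whether extremals that are actually \emph{reached} by VGL($\lambda$) are always locally optimal, whatever the value of $\lambda$ and whatever weighting matrices $\Omega_t$ appear in the update.

One instance is understood. With $\lambda=1$ and a particular $\Omega_t$, VGL is policy-gradient learning (PGL), that is, gradient ascent on the total reward \cite{fa11,fap13}. Gradient ascent almost never converges to a strict saddle \cite{lee}. More generally, smooth iterations with a generic step size almost never converge to a linearly unstable fixed point \cite{musat,bolte}. But the other instances of VGL($\lambda$) are not gradient methods in general, and some diverge \cite{fa12}, so it is unclear why a saddle of the reward should be unstable for them.

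Other related guarantees need information away from the trajectory. Heydari \cite{heydari} analyses value iteration with errors controlled over a region of state space. Kim et al.\ \cite{kim} relate local solutions of dynamic programming to locally optimal action sequences, using exact cost-to-go functions. We know of no earlier answer to the question of \cite{fa11}.

Our answer depends on one matrix, which we call the \emph{gain}. It converts the errors in the value-gradients into the changes that the update makes to those gradients. An update is \emph{balanced} if each gradient changes by a positive multiple of its own error. Working where the greedy policy is differentiable, we prove the following.
\begin{itemize}
\item For every $\lambda$, a balanced update has at least as many unstable directions as the reward has directions of second-order improvement. Generically, its limits are therefore strictly locally optimal, with or without saturated actions (Theorem \ref{thm:main}).
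\item For a fixed linear critic and fixed $\Omega_t$, this guarantee holds on all problems only if the update is balanced (Theorem \ref{thm:sharp}). So the unrestricted question has a negative answer.
\item With suitable rates, balanced updates converge for every $\lambda$ (Theorem \ref{thm:conv} and Corollary \ref{cor:global}). The convergence proofs of \cite{fa11,fap13} require $\lambda=1$.
\end{itemize}

Section \ref{sec:defs} defines the algorithm and its gain. Sections \ref{sec:opt}, \ref{sec:sharp} and \ref{sec:conv} prove the three results in turn, each ending with a short discussion, and Section \ref{sec:end} concludes.

\section{Value-Gradient Learning and its Gain}\label{sec:defs}

The definitions in Sections \ref{sec:prelim} and \ref{sec:targets} follow \cite{fa11}. Those of the gain and of a balanced update are in Section \ref{sec:gain}.

\subsection{Preliminary Definitions}\label{sec:prelim}

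\noindent{\bf Model and trajectories.} We fix a start state $x_0$ and a horizon $F=m+1\ge2$. For $t=0,\dots,m$ the agent receives reward $r_t(x_t,a_t)$ and moves to $x_{t+1}=f_t(x_t,a_t)\in\mathbb R^n$. Each action component is either unbounded or confined to $[-1,1]$. The total reward is $R(\ba)$, where $\ba=(a_0,\dots,a_m)$. The model functions are smooth, by which we mean $C^\infty$.

\medskip\noindent{\bf Critic and greedy policy.} The critic consists of smooth functions $\V_t(x,w)$ for $1\le t\le m$, with $w\in\mathbb R^d$ and $\V_F=0$. These may all be the same function. The greedy policy $\pi_t(x,w)$ maximises
\[
\Q_t(x,a,w)=r_t(x,a)+\V_{t+1}(f_t(x,a),w)
\]
over the admissible actions. A component of the greedy action is \emph{saturated} if it lies at a bound and the corresponding partial derivative of $\Q_t$ is non-zero. We write $u$ for the unsaturated components.

\medskip\noindent{\bf Regular weights.} We call $w$ \emph{regular} if, at each step of its greedy trajectory, the maximiser is unique and continuous near $(x_t,w)$, every component at a bound is saturated, and $\nabla_u^2\Q_t$ is invertible. The saturated components are then locally constant, and the others solve $\nabla_u\Q_t=0$. By the implicit function theorem the policy is locally smooth, and the regular weights form an open set. Some such assumption is needed, since the targets below involve the derivative of the policy.

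\medskip\noindent{\bf Notation.} Gradients are columns, and a Jacobian has one row for each output. Quantities written without arguments are evaluated on the greedy trajectory. We put
\[
\G_t=\nabla_x\V_t,\quad J_t=\frac{\partial\G_t}{\partial w},\quad A_t=\frac{\partial f_t}{\partial x},\quad B_t=\frac{\partial f_t}{\partial u},\quad H_t=-\nabla_u^2\Q_t .
\]
The state is held fixed in $J_t$, and $H_t$ is positive definite. We write $\Phi_t$ for the Jacobian of $x\mapsto f_t(x,\pi_t(x,w))$, and $S_{t+1}=B_tH_t^{-1}B_t^T$, which is zero if $u$ is empty.

\subsection{Target Value-Gradients}\label{sec:targets}

For $\lambda\in[0,1]$ the targets are given by $G'_F=0$ and
\[
G'_t=\nabla_x\big[r_t(x,\pi_t(x,w))\big]_{x=x_t}+\Phi_t^T\big(\lambda G'_{t+1}+(1-\lambda)\G_{t+1}\big).
\]
The errors are $y_t=G'_t-\G_t$, and the \emph{VGL objective} is that $y_t=0$ for $1\le t\le m$. Define the Bellman residual and its first two derivatives by
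\[
e_t(x,w)=\Q_t(x,\pi_t(x,w),w)-\V_t(x,w),\qquad \delta_t=\nabla_xe_t,\qquad E_t=\nabla_x^2e_t .
\]
The chain rule gives
\begin{equation}\label{eq:y}
y_t=\delta_t+\lambda\Phi_t^Ty_{t+1},\qquad y_F=0 .
\end{equation}
Since $\nabla_u\Q_t=0$ and saturated components are locally constant, first derivatives of $e_t$ may be computed with the action held fixed. In particular $\delta_t=\nabla_xr_t+A_t^T\G_{t+1}-\G_t$.

Let $p_t=\nabla_xr_t+A_t^Tp_{t+1}$, with $p_F=0$, be the costate. It is a smooth function of $\ba$ alone. With $z_t=p_t-\G_t$ we have
\begin{equation}\label{eq:z}
z_t=\delta_t+A_t^Tz_{t+1},\qquad
\nabla_{a_t}R=\nabla_a\Q_t+\Big(\frac{\partial f_t}{\partial a}\Big)^Tz_{t+1}.
\end{equation}
If the objective is met, then every $\delta_t$ and $z_t$ vanishes, so $\nabla_{a_t}R=\nabla_a\Q_t$. Thus $R$ is stationary in each unsaturated component and has a strictly positive outward derivative in each saturated one. Such a trajectory is called \emph{locally extremal}, and this deduction is Theorem 1 of \cite{fa11}.

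\subsection{The Weight Update and its Gain}\label{sec:gain}

Let $y$ and $J$ be the $y_t$ and $J_t$ stacked over $1\le t\le m$. Let $\Omega=\diag(\Omega_t)$, with symmetric positive definite blocks that may depend smoothly on $w$. The VGL($\lambda$) update is\footnote{The sum in \cite{fa11} also has a term for $t=0$. The policy never consults the critic at that time, so, as in \cite{fa12}, we give the critic no weights there.}
\begin{equation}\label{eq:vgl}
\Delta w=\alpha\sum_{t=1}^mJ_t^T\Omega_ty_t=\alpha J^T\Omega y .
\end{equation}
We consider more generally
\begin{equation}\label{eq:update}
\Delta w=\alpha\,C(w)\,y(w),
\end{equation}
where $C$ is any smooth matrix function on an open set $W$ of regular weights. A \emph{run} is an infinite sequence of iterates in $W$. It is \emph{convergent} if it has a limit in $W$.

\medskip\noindent{\bf Gain.} The gain of Eq.~\ref{eq:update} is $\Gamma=JC$. To first order, the update changes the value-gradients at the visited states by $\alpha\Gamma y$. The update is \emph{balanced} if
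\[
\Gamma=\diag(\rho_1I,\dots,\rho_mI)
\]
for some positive \emph{rates} $\rho_t$, which may depend on $w$. Here are three ways to obtain any prescribed rates.
\begin{enumerate}
\item[(a)] \emph{Separate weights.} If different time steps use disjoint weights and each $J_t$ has rank $n$, use Eq.~\ref{eq:vgl} with $\Omega_t=\rho_t(J_tJ_t^T)^{-1}$. For $\V_t=\phi_t(x)+w_t^Tx$ this is just $\Omega_t=\rho_tI$.
\item[(b)] \emph{Least squares.} If $J$ has full row rank, take $C=J^T(JJ^T)^{-1}\diag(\rho_tI)$. This is a Gauss--Newton step towards the targets.
\item[(c)] \emph{Offsets.} Given any smooth critic, add a term $o_t^Tx$ to $\V_t$, with new weights $o_t$. Update $w$ by Eq.~\ref{eq:vgl} with any $\Omega$, and put $\Delta o_t=\alpha\rho_ty_t-J_t\Delta w$. No rank condition is needed. The extra cost is one Jacobian--vector product per time step, which is cheap for a neural network \cite{pearlmutter}.
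\end{enumerate}

\section{The Local Optimality of Balanced Updates}\label{sec:opt}

In this section we compare the curvature of the reward with the linearised learning process, at weights that meet the VGL objective.

\medskip\noindent{\bf Index.} The \emph{index} of a locally extremal trajectory is the number of positive eigenvalues of the Hessian of $R$ in all the unsaturated components. If the index is positive, the trajectory is not locally optimal. If the Hessian is negative definite, then $\ba$ is a strict local maximum of $R$ among admissible sequences, by the second-order sufficient condition \cite[Theorem 12.6]{nw}. We then call the trajectory \emph{strictly locally optimal}.

\medskip\noindent{\bf Nondegenerate problems.} A problem is \emph{nondegenerate} if the restriction of $R$ to each relatively open face of the set of admissible sequences, including its interior, has an invertible Hessian at every critical point. This is the generic case. Adding $\theta_t^Ta$ to each $r_t$ adds a linear function to $R$. By Sard's theorem, applied to the gradient of $R$ on each of the finitely many faces, the result is nondegenerate for almost every $(\theta_0,\dots,\theta_m)$.

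\medskip\noindent{\bf Almost every run.} A statement holds for \emph{almost every} run of a given kind if, for each $\alpha>0$ outside a countable set, the initial weights of the exceptional runs have Lebesgue measure zero.

\medskip
Given vectors $v=(v_0,\dots,v_m)$, with $v_t$ of the same dimension as $u_t$, define
\begin{equation}\label{eq:xi}
\xi_0=0,\qquad \xi_{t+1}=\Phi_t\xi_t+B_tv_t .
\end{equation}
Our first lemma is the classical second variation in feedback coordinates \cite{jm}, obtained from the telescoping identity used by Krotov \cite{krotov}.

\begin{lem}\label{lem:second}
If the VGL objective is met at regular weights, then the Hessian of $R$ in the unsaturated components is congruent to the quadratic form
\[
q(v)=\sum_{t=1}^m\xi_t^TE_t\xi_t-\sum_{t=0}^mv_t^TH_tv_t .
\]
\end{lem}
\begin{pf}
Fix any regular $w$ and drop it from the notation. Let $\ell_t(x,a)=\Q_t(x,\pi_t(x))-\Q_t(x,a)\ge0$. Summing $r_t=\Q_t-\V_{t+1}$ along any trajectory near the greedy one gives
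\begin{equation}\label{eq:telescope}
R=\Q_0(x_0,\pi_0(x_0))+\sum_{t=1}^me_t(x_t)-\sum_{t=0}^m\ell_t(x_t,a_t).
\end{equation}
Hold the saturated components fixed. At each step, take the greedy action for the state actually reached and add $v_t$ to its unsaturated components. The map from $v$ to $(u_0,\dots,u_m)$ has a unit triangular Jacobian, so it is a local change of coordinates. It displaces $x_t$ by $\xi_t+O(|v|^2)$.

We have $\ell_t=\frac12v_t^TH_tv_t+O(|v|^3)$, because $\nabla_u\Q_t=0$ at the greedy action of every nearby state. When the objective is met, $\delta_t=0$, so $e_t$ changes by $\frac12\xi_t^TE_t\xi_t+O(|v|^3)$. Hence $R$ changes by $\frac12q(v)+O(|v|^3)$. Hessians at a critical point in different coordinates are congruent. \BlackBox
\end{pf}

Let $E=\diag(E_t)$ and $S=\diag(S_t)$, over $1\le t\le m$. Let $N$ have blocks $N_{t+1,t}=\Phi_t$ for $1\le t<m$, and zeros elsewhere. Put $L=I-N$ and
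\begin{equation}\label{eq:X}
X=(I-\lambda N^T)^{-1}\big(EL^{-1}S-L^T\big).
\end{equation}

\begin{lem}\label{lem:lin}
Perturb regular weights by $dw$, and put $g_t=J_t\,dw$ and $g_F=0$. The first-order changes in the greedy states are the $\xi_t$ of Eq.~\ref{eq:xi}, with
\begin{equation}\label{eq:v}
v_t=H_t^{-1}B_t^Tg_{t+1}.
\end{equation}
Stacked over $1\le t\le m$, this reads $\xi=L^{-1}Sg$. If the VGL objective is met, then $dy=Xg$, and the map $w\mapsto w+\Delta w$ has Jacobian $I+\alpha CXJ$.
\end{lem}
\begin{pf}
Differentiating $\nabla_u\Q_t=0$ in $w$ at a fixed state shows that the greedy action changes by the $v_t$ of Eq.~\ref{eq:v}, as in \cite[Lemma 7]{fa11}. The chain rule then gives Eq.~\ref{eq:xi}. Next,
\[
\frac{\partial e_t}{\partial w}(x,w)=\frac{\partial\V_{t+1}}{\partial w}\big(f_t(x,\pi_t(x,w)),w\big)-\frac{\partial\V_t}{\partial w}(x,w).
\]
Differentiating in $x$ shows that $\partial\delta_t/\partial w=\Phi_t^TJ_{t+1}-J_t$ at a fixed state. Allowing for the movement of the state,
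\[
d\delta_t=E_t\xi_t+\Phi_t^Tg_{t+1}-g_t,\qquad\text{so}\qquad d\delta=(EL^{-1}S-L^T)g .
\]
When $y=0$, the derivatives of $\Phi_t$ in Eq.~\ref{eq:y} and of $C$ in Eq.~\ref{eq:update} are multiplied by zero. So $(I-\lambda N^T)\,dy=d\delta$, and both claims follow. \BlackBox
\end{pf}

The matrix $\Gamma X$ is not symmetric in general. The key step is that, for a balanced update, its positive eigenvalues can still be detected by symmetric forms. For $\mu\ge0$ put $\mu_t=\mu/\rho_t$, with the convention $\rho_F=1$. Define positive numbers by
\begin{equation}\label{eq:bc}
c_0=1,\qquad b_t=\frac{c_{t-1}}{1+\mu_t},\qquad c_t=(1+\lambda\mu_{t+1})\,b_t\qquad(1\le t\le m),
\end{equation}
and define the \emph{discounted second variation}
\[
q_\mu(v)=\sum_{t=1}^mb_t\,\xi_t^TE_t\xi_t-\sum_{t=0}^mc_t\,v_t^TH_tv_t .
\]
Note that $q_0=q$.

\begin{lem}\label{lem:key}
Let $\Gamma=\diag(\rho_tI)$ with all $\rho_t>0$, and let $\lambda\in[0,1]$.
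\begin{enumerate}
\item[(i)] For $\mu>0$, the null space of the matrix of $q_\mu$ maps linearly and injectively into the null space of $\Gamma X-\mu I$.
\item[(ii)] The form $q_\mu$ is negative definite for all large $\mu$.
\end{enumerate}
\end{lem}
\begin{pf}
(i) Given $v$, define $\psi_F=0$ and $\psi_t=b_tE_t\xi_t+\Phi_t^T\psi_{t+1}$. By Eq.~\ref{eq:xi} and the chain rule,
\[
\tfrac12\nabla_{v_t}q_\mu=B_t^T\psi_{t+1}-c_tH_tv_t .
\]
Suppose that these all vanish, and put $g_t=\psi_t/c_{t-1}$. Then Eq.~\ref{eq:v} holds. Hence $v\mapsto g$ is injective, and $\xi=L^{-1}Sg$. Dividing the recursion for $\psi_t$ by $b_t$ gives
\begin{align*}
&(1+\mu_t)g_t=E_t\xi_t+(1+\lambda\mu_{t+1})\Phi_t^Tg_{t+1}&&\text{by Eq.~\ref{eq:bc}}\\
\Longrightarrow\quad&(I-\lambda N^T)\,\mu\Gamma^{-1}g=(EL^{-1}S-L^T)g&&\text{by stacking over $t$}\\
\Longrightarrow\quad&\mu g=\Gamma Xg&&\text{by Eq.~\ref{eq:X}.}
\end{align*}

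(ii) The vector $\xi_t$ depends only on $v_0,\dots,v_{t-1}$. So there is a $\Lambda>0$, independent of $\mu$ and $v$, such that $\xi_t^TE_t\xi_t\le\Lambda\sum_{j<t}v_j^TH_jv_j$ for all $t$. Since $\lambda\le1$,
\[
\frac{b_{t+1}}{b_t}=\frac{1+\lambda\mu_{t+1}}{1+\mu_{t+1}}\le1 .
\]
For $j<t$ it follows that $b_t\le b_{j+1}\le c_j/(1+\mu/\bar\rho)$, where $\bar\rho=\max_t\rho_t$. Therefore
\[
q_\mu(v)\le\Big(\frac{m\Lambda}{1+\mu/\bar\rho}-1\Big)\sum_{j=0}^mc_j\,v_j^TH_jv_j ,
\]
and the bracket is negative for large $\mu$. \BlackBox
\end{pf}

The last ingredient is known, apart from details of formulation \cite{lee,musat,bolte}. We prove the version we need in \ref{app:avoid}.

\begin{lem}\label{lem:avoid}
Let $W\subset\mathbb R^d$ be open and $h:W\to\mathbb R^d$ be smooth. At the limit of almost every convergent run of $w\mapsto w+\alpha h(w)$, the Jacobian of this map has no eigenvalue of modulus greater than one.
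\end{lem}

\begin{thm}\label{thm:main}
Let $\lambda\in[0,1]$, and let the update of Eq.~\ref{eq:update} be balanced.
\begin{enumerate}
\item[(i)] Suppose that the VGL objective is met at $w\in W$, with a trajectory of index $\nu$. Then for every $\alpha>0$, the Jacobian of the update map at $w$ has $\nu$ linearly independent eigenvectors with real eigenvalues greater than one.
\item[(ii)] The limit of almost every convergent run meets the VGL objective with a trajectory of index zero. If the problem is nondegenerate, this trajectory is strictly locally optimal.
\end{enumerate}
\end{thm}
\begin{pf}
(i) List the eigenvalues of the symmetric matrix of $q_\mu$ in decreasing order. They are continuous in $\mu$. The first $\nu$ are positive at $\mu=0$ by Lemma \ref{lem:second}, and negative for large $\mu$ by Lemma \ref{lem:key}(ii). For each of them, choose a $\mu>0$ at which it vanishes.

If the same $\mu$ is chosen $k$ times, the null space of $q_\mu$ has dimension at least $k$. By Lemma \ref{lem:key}(i), so does the $\mu$-eigenspace of $\Gamma X$. Thus $\Gamma X$ has $\nu$ independent eigenvectors with positive eigenvalues.

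If $\Gamma Xg=\mu g$, then $J(CXg)=\mu g$ and $CXJ(CXg)=\mu\,CXg$. The vectors $CXg$ are therefore independent eigenvectors of $I+\alpha CXJ$, with eigenvalues $1+\alpha\mu>1$. By Lemma \ref{lem:lin} this matrix is the Jacobian.

(ii) At the limit of a convergent run, $Cy=0$. Hence $\Gamma y=0$, and so $y=0$. By (i) and Lemma \ref{lem:avoid}, the index is zero for almost every such run. An invertible Hessian of index zero is negative definite. \BlackBox
\end{pf}

Without balance, part of the conclusion survives.

\begin{cor}\label{cor:parity}
Let the problem be nondegenerate, and let $J$ have full row rank on $W$. For Eq.~\ref{eq:vgl} with any $\lambda$ and any $\Omega$, almost every convergent run ends at a locally extremal trajectory of even index.
\end{cor}
\begin{pf}
Here $\Gamma=JJ^T\Omega$ has positive determinant, so again $y=0$ at the limit. Put $B=\diag(B_0,\dots,B_{m-1})$, $H=\diag(H_0,\dots,H_{m-1})$ and $M=L^{-T}EL^{-1}$. The form $q$ has matrix $\diag(B^TMB-H,\,-H_m)$. Also $-X=(I-\lambda N^T)^{-1}L^T(I-MS)$, where the first two factors are unit triangular. Since $S=BH^{-1}B^T$,
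\[
\det(-X)=\det(I-MS)=\det(H-B^TMB)/\det H ,
\]
which has sign $(-1)^\nu$. If $\nu$ is odd, then $\det(\mu I-\Gamma X)$ is negative at $\mu=0$ and positive for large $\mu$. So $\Gamma X$ has a positive eigenvalue, and we conclude as in Theorem \ref{thm:main}. \BlackBox
\end{pf}

\begin{rmk}
Some initial weights must be excluded, since a run that starts at a fixed point stays there. Degenerate problems must be excluded too. Take $m=n=1$, $x_1=a_0$, $r_0=-a^2/2$, $r_1=x^2/2+x^3/3-a^2/2$ and $\V_1=wx$. With $\Omega_1=1$ we get $a_0=w$ and $\Delta w=\alpha w^2$. Every run from $(-1/\alpha,0)$ converges to $w=0$, which does not locally maximise $R=a_0^3/3-a_1^2/2$.
\end{rmk}

\subsection{Discussion}

Theorem \ref{thm:main} needs neither saturated actions nor an equivalence with gradient ascent, which were the two routes to optimality in \cite{fa11}. It also assumes nothing about the accuracy of the critic's second derivatives, since the $E_t$ are arbitrary. The algorithm is given only first-order targets along one trajectory, yet it rejects extremals that fail the second-order test.

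When all the rates equal one, $c_t=\gamma^t$ with $\gamma=(1+\lambda\mu)/(1+\mu)$. This has a simple reading. Bootstrapping delays the arrival of information from later time steps, and for a disturbance growing at rate $\mu$, a delay acts as a discount. Counting the zero crossings of a family of quadratic forms is familiar from the Morse index theorem \cite{milnor}. What is specific to VGL is the family in Eq.~\ref{eq:bc} and its link to the weight update.

\section{The Failure of Unbalanced Updates}\label{sec:sharp}

We now show that Theorem \ref{thm:main} extends to no other fixed gain of the form $JJ^T\Omega$. We use critics $\V_t=x^TJ_tw$ with constant matrices $J_t$. Mixing the weights of different time steps in this way is the device used in \cite{fa12} to produce divergence. Our problems have $x_0=0$, unbounded actions $a\in\mathbb R^n$, and
\begin{equation}\label{eq:lq}
f_t(x,a)=\Phi_tx+B_ta,\qquad r_t(x,a)=\tfrac12x^TE_tx-\tfrac12|a|^2 .
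\end{equation}
With $g=Jw$, the greedy action is $B_t^Tg_{t+1}$. So all weights are regular, $H_t=I$, and the freely chosen matrices $\Phi_t$, $B_t$ and $E_t=E_t^T$ have their earlier meanings.

The errors are linear in $w$, so Lemma \ref{lem:lin} gives $y=Xg$ exactly, and Eq.~\ref{eq:vgl} gives $\Delta g=\alpha\Gamma Xg$. Call a matrix \emph{stable} if all its eigenvalues have negative real part. If $\Gamma X$ is stable and $\alpha$ is small, then $g\to0$ geometrically from every start. The weights then converge, the objective is met in the limit, and the limiting actions are $\ba=0$.

\begin{thm}\label{thm:sharp}
Fix $n$, $m$, a critic $\V_t=x^TJ_tw$, and constant positive definite matrices $\Omega_t$. Suppose that Eq.~\ref{eq:vgl} is not balanced. Then there is a nondegenerate problem of the form of Eq.~\ref{eq:lq} on which, for every $\lambda\in[0,1]$ and all small $\alpha$, every run converges to weights that meet the VGL objective with a trajectory that is not locally optimal. If $J$ has full row rank, that trajectory has index two.
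\end{thm}
\begin{pf}
Change the state coordinates at time $t$ by $x=T_t\hat x$, where $T_tT_t^T=\Omega_t$. This preserves the form of Eq.~\ref{eq:lq}, and replaces $J_t$ and $y_t$ by $T_t^TJ_t$ and $T_t^Ty_t$. The update becomes Eq.~\ref{eq:vgl} with $\Omega=I$. The gain is conjugated by a block diagonal matrix, so it remains unbalanced. We may thus assume that $\Omega=I$ and $\Gamma=JJ^T$, and we may still make an orthogonal change of coordinates at each time.

Suppose first that $J$ lacks full row rank. Then some coordinate vector $\mathbf e$ lies outside its range. Take $\Phi_t=0$, $B_t=I$ and $E=(1+\varepsilon)\mathbf e\mathbf e^T$. For small $\varepsilon>0$, the matrix $X=E-I$ is negative definite on the range of $J$. So $J^TXJ$ is negative semi-definite with the same null space as $J$, and for small $\alpha$ the iteration $\Delta w=\alpha J^TXJw$ converges to a point with $g=0$. The Hessian of $R$ is $\diag(E-I,-I)$, which is invertible and has index one.

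From now on $\Gamma$ is positive definite. Being unbalanced, it has either a non-zero off-diagonal block or a diagonal block that is not a multiple of $I$. In suitable orthonormal coordinates, therefore, some entry $\Gamma_{ij}$ with $i<j$ is non-zero. Let $\Gamma_*$ be the principal submatrix on $\{i,j\}$, and put
\[
Y=\begin{pmatrix}1&0\\c&2\end{pmatrix},\qquad\text{with $c$ chosen so that}\quad \Gamma_{ii}+c\,\Gamma_{ij}+2\Gamma_{jj}<0 .
\]
Then $\Gamma_*Y$ has negative trace and positive determinant, so it is stable. Let $X_0=\diag(\kappa Y,-I)$, where the first block acts on coordinates $i,j$ and the second on all the others. As $\kappa\to\infty$,
\[
\kappa^{-1}\Gamma X_0\to\Gamma\diag(Y,0),\qquad(\Gamma X_0)^{-1}\to\diag(0,-I)\,\Gamma^{-1}.
\]
The non-zero eigenvalues of the first limit are those of $\Gamma_*Y$. The second limit has $nm-2$ negative eigenvalues, because principal submatrices of $\Gamma^{-1}$ are positive definite. So for large $\kappa$, the matrix $\Gamma X_0$ has two eigenvalues of order $\kappa$ and $nm-2$ bounded ones, all with negative real part. Fix such a $\kappa>0$.

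It remains to find a nondegenerate problem of index two whose $X$ is equal or arbitrarily close to $X_0$. Let $i$ and $j$ belong to times $s$ and $t$. All model entries not specified below are zero.

\emph{Case $s=t$.} Write $I+\kappa Y=PDP^{-1}$ with $D=\diag(1+\kappa,1+2\kappa)$. On the two coordinates, take $E_t=PDP^T$ and $B_{t-1}=P^{-T}$. Then $E_tS_t=I+\kappa Y$ there, and $N=0$, so $X=X_0$. The Hessian of $R$ is $D-I$ on two action components and $-I$ on the rest.

\emph{Case $s<t$.} Permute coordinates so that $i$ and $j$ are the first ones at their times. Put $l=t-s$ and $k=\kappa c/(1+2\kappa)$. For $\varepsilon>0$, take the following $(1,1)$ entries:
\begin{gather*}
B_{s-1}=1,\qquad E_s=1+\kappa,\qquad B_{t-1}=\varepsilon^{l/2},\qquad E_t=(1+2\kappa)\varepsilon^{-l},\\
\Phi_s=k\varepsilon,\qquad \Phi_\tau=\varepsilon\quad(s<\tau<t).
\end{gather*}
Since $(L^{-1})_{ts}=\Phi_{t-1}\cdots\Phi_s$, we have $EL^{-1}S-I=X_0$. Hence $X=(I-\lambda N^T)^{-1}(X_0+N^T)$, which tends to $X_0$ as $\varepsilon\to0$, uniformly in $\lambda$. If $a$ and $a'$ are the first components of $a_{s-1}$ and $a_{t-1}$, then
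\[
2R=(1+\kappa)a^2+(1+2\kappa)\big(a'+k\varepsilon^{l/2}a\big)^2-|\ba|^2 .
\]
For small $\varepsilon$ this form is nondegenerate with index two, and $\Gamma X$ is stable. \BlackBox
\end{pf}

\begin{rmk}
The PGL weighting of \cite{fa11} is $\Omega_t=S_t$, which depends on the problem. It also fails for every $\lambda<1$. In Eq.~\ref{eq:lq} take $n=1$, $m=2$, $B_0=B_1=\Phi_1=1$, $E_1=3+\varepsilon$ and $E_2=2$, where $0<\varepsilon<(1-\lambda)^2/4$. Then $S=I$ and
\[
X=\begin{pmatrix}2+\varepsilon+2\lambda&1+\lambda\\2&1\end{pmatrix},\qquad 2R=(2a_0+a_1)^2+\varepsilon a_0^2-a_2^2 .
\]
We have $\det X=\varepsilon>0$, while $\zeta=(1,-(3+\lambda)/2)^T$ gives $\zeta^TX\zeta=\varepsilon-(1-\lambda)^2/4<0$. Choose $J$ with $JJ^T=\zeta\zeta^T+\eta I$. For small $\eta>0$ we get $\tr(\Gamma X)<0<\det(\Gamma X)$, so $\Gamma X$ is stable. Every greedy policy has $a_2=0$, so learning converges to the \emph{worst} greedy trajectory.
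\end{rmk}

\subsection{Discussion}

For a fixed linear critic and fixed $\Omega_t$, Theorems \ref{thm:main} and \ref{thm:sharp} answer the question of \cite{fa11} exactly. Almost every convergent run is locally optimal on every nondegenerate problem if and only if $JJ^T\Omega$ is balanced. The criterion does not involve $\lambda$. By Corollary \ref{cor:parity}, index two is the smallest possible failure when $J$ has full row rank.

The failure is not caused by unbounded rewards. Subtracting $|x|^4$ from each $r_t$ makes $R$ attain a maximum, but changes neither $X$ nor the Hessian at $\ba=0$. The errors still depend on $w$ only through $g$, so the same saddle still attracts an open set of weights. Unlike divergence, this failure cannot be seen by monitoring the errors, since they tend to zero.

\section{The Convergence of Balanced Updates}\label{sec:conv}

Theorem \ref{thm:main} describes the limit when there is one. We now use its freedom in the rates to ensure that there is. As in the convergence result of \cite{fa11}, the actions in this section are unbounded. We let later time steps learn faster than earlier ones, in the spirit of multiple time-scale methods \cite{borkar}, and measure progress by
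\[
U(w)=R(\ba(w))-\frac\eta2\sum_{t=1}^m\rho_t|z_t(w)|^2 .
\]
Here $\ba(w)$ is the greedy action sequence, and $z_t$ is the costate error of Eq.~\ref{eq:z}.

\begin{lem}\label{lem:lyap}
For any compact set $\K$ of regular weights, there are constants $\eta,\rho_1,\dots,\rho_m\in(0,1]$ with the following property. For every $\lambda\in[0,1]$ and every balanced update with these rates and with $\K\subset W$, there are $c,\alpha_0>0$ such that
\[
U(w+\Delta w)\ge U(w)+c\,\alpha|y(w)|^2\qquad(w\in\K,\ 0<\alpha\le\alpha_0).
\]
\end{lem}
\begin{pf}
A dot denotes the derivative in the direction $Cy$, for which $g_t=\rho_ty_t$. Until the rates are chosen, all implied constants are uniform over $w\in\K$, $\lambda\in[0,1]$ and rates in $(0,1]$. Put
\[
\sigma_t^2=y_t^TS_ty_t,\quad\tau_t^2=\sum_{s>t}|y_s|^2,\quad D=\sum_t\rho_t\sigma_t^2,\quad Z=\sum_t\rho_t\tau_t^2,\quad\bar y=L^{-T}\delta .
\]
Each of $y$, $z$ and $\bar y$ is obtained from $\delta$ by a block upper triangular matrix with identity diagonal blocks. These matrices and their inverses are bounded. Hence
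\begin{equation}\label{eq:tri}
\bar y_t=y_t+O(\tau_t),\qquad z_t=y_t+O(\tau_t).
\end{equation}

Apply Eq.~\ref{eq:telescope} with the critic frozen at $w$. Each $\ell_t$ is at an unconstrained minimum, so it has no first-order change. Thus
\begin{align*}
\dot R=\delta^T\xi&=\sum_t\rho_t\,\bar y_t^TS_ty_t&&\text{by Lemma \ref{lem:lin}}\\
&\ge\sum_t\rho_t\big(\sigma_t^2-O(\sigma_t\tau_t)\big)&&\text{by Eq.~\ref{eq:tri} and Cauchy--Schwarz.}
\end{align*}
By Eq.~\ref{eq:v}, $\sum_tv_t^TH_tv_t=\sum_t\rho_t^2\sigma_t^2\le D$. The derivatives of the states, actions and costates are therefore $O(\sqrt D)$, and
\[
\dot z_t=\dot p_t-(\nabla_x^2\V_t)\,\xi_t-g_t=-\rho_ty_t+O(\sqrt D).
\]
With Eq.~\ref{eq:tri} this gives
\[
-\rho_tz_t^T\dot z_t=\big(\rho_ty_t+O(\rho_t\tau_t)\big)^T\big(\rho_ty_t+O(\sqrt D)\big).
\]
Young's inequality and $\rho_t^2\le\rho_t$ now give a uniform constant $\Lambda\ge1$ such that
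\[
\dot R\ge\tfrac12D-\Lambda Z,\qquad-\sum_t\rho_tz_t^T\dot z_t\ge\tfrac12\sum_t\rho_t^2|y_t|^2-\Lambda(Z+D).
\]
Take $\eta=1/(2\Lambda)$. The terms in $D$ cancel, leaving
\[
\dot U\ge\sum_t\Big(\frac{\rho_t^2}{4\Lambda}-2\Lambda\sum_{s<t}\rho_s\Big)|y_t|^2 .
\]
Choose
\begin{equation}\label{eq:rates}
\rho_m=1,\qquad\rho_{t-1}=\rho_t^2/(32\Lambda^2).
\end{equation}
Then $\sum_{s<t}\rho_s\le\rho_t^2/(16\Lambda^2)$, so $\dot U\ge\rho_1^2|y|^2/(8\Lambda)$. Finally, $C$ and $y$ are bounded on $\K$, and $U$ has bounded second derivatives near $\K$. The Taylor remainder for one step is therefore $O(\alpha^2|y|^2)$, and the claim follows for small $\alpha$. \BlackBox
\end{pf}

\begin{thm}\label{thm:conv}
Let the problem be nondegenerate, with unbounded actions and any smooth critic. Take $\K$, $\lambda$, the update and $\alpha$ as in Lemma \ref{lem:lyap}. Then every run that stays in $\K$ converges geometrically to weights that meet the VGL objective. For almost every such run, the limiting trajectory is strictly locally optimal.
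\end{thm}
\begin{pf}
Let a superscript $k$ count iterations. By Lemma \ref{lem:lyap}, $U^k$ is non-decreasing, and since it is bounded, $y^k\to0$. Hence $z^k\to0$ and $\ba^{k+1}-\ba^k\to0$. By Eq.~\ref{eq:z}, $\nabla R(\ba^k)=O(|y^k|)$. So the bounded sequence $\ba^k$ clusters only at critical points of $R$. These are finite in number in any bounded set, and the steps tend to zero, so $\ba^k$ converges to one of them, $\ba^*$.

The gap $\beta^k=R(\ba^*)-U^k$ therefore decreases to zero. The Hessian at $\ba^*$ is invertible, so $|R(\ba^*)-R(\ba^k)|=O(|\nabla R(\ba^k)|^2)$. Hence $\beta^k\le c'|y^k|^2$ for some $c'>0$ and all large $k$. By Lemma \ref{lem:lyap},
\[
\beta^k\ge\beta^k-\beta^{k+1}\ge c\,\alpha|y^k|^2\ge(c\,\alpha/c')\,\beta^k .
\]
So $\beta^k$, $y^k$ and the weight changes all decay geometrically. The weights converge in $\K$, and Theorem \ref{thm:main} gives the last claim. \BlackBox
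\end{pf}

For the following problems, regularity and boundedness of the weights need not be assumed, and the update is Eq.~\ref{eq:vgl} itself.

\begin{cor}\label{cor:global}
Let the problem be nondegenerate, with unbounded actions. Suppose that each $f_t$ is affine in $a$, that $\nabla_a^2r_t\preceq-\omega I$ for some $\omega>0$, and that $R(\ba)\to-\infty$ as $|\ba|\to\infty$. Let $\V_t=\phi_t(x)+w_t^Tx$, with each $\phi_t$ smooth and concave.

Then for any bounded set of initial weights there are constant matrices $\Omega_t=\rho_tI$ such that, for every $\lambda\in[0,1]$ and all small $\alpha$, Eq.~\ref{eq:vgl} converges geometrically from every point of the set. Almost every such run ends at a strictly locally optimal trajectory.
\end{cor}
\begin{pf}
Each $\Q_t$ is uniformly strongly concave in $a$, so all weights are regular. Let $U_0$ be a lower bound for $R-\frac12|z|^2$ on the initial set. The sequences with $R\ge U_0$ form a compact set, so their states lie in a compact set $\mathcal X$. The update is
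\begin{equation}\label{eq:convex}
w_t\leftarrow(1-\alpha\rho_t)\,w_t+\alpha\rho_t\big(G'_t-\nabla\phi_t(x_t)\big),
\end{equation}
where $G'_t$ is a continuous function of $\lambda$, $x_t$ and $w_{t+1},\dots,w_m$ only.

We can therefore choose closed balls $\K_m,\dots,\K_1$, in that order, as follows. The ball $\K_t$ contains all the initial values of $w_t$, and all values of $G'_t-\nabla\phi_t(x_t)$ with $\lambda\in[0,1]$, $x_t\in\mathcal X$ and $w_s\in\K_s$ for $s>t$. Their product $\K$ does not depend on the rates. Take the rates that Lemma \ref{lem:lyap} gives for $\K$, and let $\alpha\le\min(\alpha_0,1)$.

Initially $w\in\K$ and $U\ge U_0$. Whenever both hold, $R\ge U\ge U_0$, so the states lie in $\mathcal X$. The next iterate then lies in $\K$ by Eq.~\ref{eq:convex} and convexity, and has $U\ge U_0$ by Lemma \ref{lem:lyap}. By induction the run stays in $\K$, and Theorem \ref{thm:conv} applies. \BlackBox
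\end{pf}

\subsection{Discussion}

Corollary \ref{cor:global} allows dynamics that are nonlinear in the state and rewards that are not concave in it, so $R$ may have many saddles. On these problems it strengthens the theorem of \cite{fa11} in two ways: the VGL objective is proven to be reached, and the trajectory is locally optimal. This includes DHP, the case $\lambda=0$. There is no conflict with the divergence examples of \cite{fa12}, whose gains are unbalanced.

The rates in Eq.~\ref{eq:rates} shrink doubly exponentially with the distance from the end of the episode. They establish that a convergent choice exists, but are not a practical tuning rule. Theorem \ref{thm:main} has no such restriction.

\section{Conclusions and Further Work}\label{sec:end}

We have shown that balanced value-gradient learning generically ends only at locally optimal trajectories, for every $\lambda$. Every fixed unbalanced update on a linear critic can end at a saddle, and suitable rates make balanced updates converge.

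Our results concern deterministic problems with a fixed horizon, at regular weights. We have not treated limits at which the greedy policy is non-differentiable, nor non-episodic problems. It also remains to find how little separation between the rates is enough for convergence.

\appendix

\section{Avoidance of Unstable Fixed Points}\label{app:avoid}

We prove Lemma \ref{lem:avoid}, following the scheme of \cite{lee,musat,bolte}. Write $\Psi(w)=w+\alpha h(w)$.

\medskip\noindent{\bf Preimages of null sets.} Let $Z_\alpha=\{w\in W:\det(I+\alpha Dh(w))=0\}$. For fixed $w$, this determinant is a non-zero polynomial in $\alpha$ of degree at most $d$. So each $w$ belongs to at most $d$ of the sets $Z_\alpha$. Within any ball, the measures of finitely many of them thus sum to at most $d$ times its volume. It follows that $Z_\alpha$ is null for all but countably many $\alpha$. Fix such an $\alpha$. Off $Z_\alpha$ the map $\Psi$ is a local diffeomorphism, so preimages of null sets under $\Psi$ are null.

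\medskip\noindent{\bf Trapped sets.} Call a fixed point unstable if $A=D\Psi$ there has an eigenvalue of modulus greater than one. Split vectors as $\zeta=\zeta_++\zeta_-$, along the invariant subspaces for eigenvalues of modulus greater than one and at most one. There are norms on these subspaces, and numbers $\theta>1$ and $\varepsilon>0$, such that
\[
|A\zeta_+|\ge(\theta+\varepsilon)|\zeta_+|,\qquad|A\zeta_-|\le(\theta-\varepsilon)|\zeta_-| .
\]
Use the norm $\max(|\zeta_+|,|\zeta_-|)$. Take a closed ball in $W$, centred at the fixed point, on which $\Psi-A$ is $\varepsilon$-Lipschitz.

If two distinct points of the ball differ by $\zeta$ with $|\zeta_+|\ge|\zeta_-|$, then their images differ by $\zeta'$ with $|\zeta'_+|\ge\theta|\zeta_+|\ge|\zeta'_-|$. By iteration, their orbits cannot both remain in the ball. So the closed set of points whose orbits remain in the ball meets each translate of the expanding subspace at most once. By Fubini's theorem this trapped set is null.

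\medskip\noindent{\bf Conclusion.} The interiors of countably many such balls cover all the unstable fixed points. A run converging to an unstable fixed point eventually lies in the trapped set of one of these balls. Its initial point therefore belongs to a countable union of iterated preimages of null sets, which is null. \BlackBox

\begin{thebibliography}{99}

\bibitem{werbos} P.~J. Werbos, Approximate dynamic programming for real-time control and neural modeling, in: D.~A. White, D.~A. Sofge (Eds.), Handbook of Intelligent Control, Van Nostrand Reinhold, 1992, Ch.~13.

\bibitem{f08} M.~Fairbank, Reinforcement learning by value gradients, arXiv:0803.3539 (2008).

\bibitem{fa11} M.~Fairbank, E.~Alonso, The local optimality of reinforcement learning by value gradients, and its relationship to policy gradient learning, arXiv:1101.0428 (2011).

\bibitem{sutton} R.~S. Sutton, Learning to predict by the methods of temporal differences, Machine Learning 3 (1988) 9--44.

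\bibitem{fap13} M.~Fairbank, E.~Alonso, D.~Prokhorov, An equivalence between adaptive dynamic programming with a critic and backpropagation through time, IEEE Transactions on Neural Networks and Learning Systems 24 (2013) 2088--2100.

\bibitem{lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, B.~Recht, First-order methods almost always avoid saddle points, arXiv:1710.07406 (2017).

\bibitem{musat} A.-A. Mu\c{s}at, N.~Boumal, Gradient descent avoids strict saddles with a simple line-search method too, arXiv:2507.13804 (2025).

\bibitem{bolte} J.~Bolte, Q.-T. Le, E.~Pauwels, Convergence of optimizers implies eigenvalue filtering at equilibrium, arXiv:2510.09034 (2025).

\bibitem{fa12} M.~Fairbank, E.~Alonso, The divergence of reinforcement learning algorithms with value-iteration and function approximation, in: Proceedings of IJCNN, 2012, pp.~3070--3077. arXiv:1107.4606.

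\bibitem{heydari} A.~Heydari, Theoretical and numerical analysis of approximate dynamic programming with approximation errors, arXiv:1412.6095 (2014).

\bibitem{kim} J.~Kim, Y.~Ding, Y.~Bi, J.~Lavaei, The landscape of deterministic and stochastic optimal control problems: one-shot optimization versus dynamic programming, arXiv:2409.00655 (2024).

\bibitem{pearlmutter} B.~A. Pearlmutter, Fast exact multiplication by the Hessian, Neural Computation 6 (1994) 147--160.

\bibitem{nw} J.~Nocedal, S.~J. Wright, Numerical Optimization, 2nd Edition, Springer, 2006.

\bibitem{jm} D.~H. Jacobson, D.~Q. Mayne, Differential Dynamic Programming, Elsevier, 1970.

\bibitem{krotov} V.~F. Krotov, Global Methods in Optimal Control Theory, Marcel Dekker, 1996.

\bibitem{milnor} J.~Milnor, Morse Theory, Princeton University Press, 1963.

\bibitem{borkar} V.~S. Borkar, Stochastic approximation with two time scales, Systems \& Control Letters 29 (1997) 291--294.

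\end{thebibliography}

\end{document}
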